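# Optimal Sample Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) keeps $N$ points and proposes from a Gaussian fitted to them. In experiments it can deliver an effective sample every few likelihood evaluations, whereas a random walk in dimension $d$ needs order $d$. In this paper, we determine how much any reversible gradient-free Markov chain on $N$ points can gain from adaptation. For well-conditioned log-concave targets within relative Fisher information $s\in[1,d]$ of a Gaussian, and $N$ polynomial in $d$, the minimax number of evaluations per effective sample is $\Theta(s+\min\{d,d^2/N\})$. For a linear family of precision matrices with $D$ parameters and $N\ge d$, it is $\Theta(s+D/N)$. We attain these rates with a sampler that uses four evaluations per iteration and has no step size to tune. For $4d\le N\ll d^2/\log d$, we show that the cost of SA-MCMC itself is at least exponential in $d^2/N$.

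## 1 Introduction

Ensemble MCMC methods sample from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by running a Markov chain with stationary distribution $\pi^{\otimes N}$. The points carry information about $\pi$, so the proposal can adapt while the chain remains Markov.

The SA-MCMC method of Zhu [1] uses this information aggressively, by drawing independent proposals from a Gaussian fitted to the points. Zhu reports large gains over random walk methods on nearly Gaussian posteriors, and studies empirically how the gain depends on $N$ and $d$. The accompanying theory gives ergodicity, but its rate deteriorates exponentially with $N$. It therefore leaves open how many points are needed, how Gaussian the target must be, and whether another chain could use the same points better.

We answer these questions up to constant factors for well-conditioned log-concave targets. For a Gaussian family with $D$ parameters and approximation error $s$, and once $N$ exceeds an explicit threshold that is at most of order $d$,

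$$\text{optimal number of evaluations per effective sample}\ \asymp\ s+\frac DN .$$

The right side is the approximation error plus the estimation error of the fit. Thus a statistical risk determines a computational cost. The lower bound covers every reversible $N$-point chain, with unlimited computation and exact evaluations at arbitrary locations. The upper bound shows that efficiency can grow in proportion to $N$ until $N\asymp D/s$.

## 2 Related work

Goodman and Weare [2] introduce affine invariant ensemble samplers and the measure of effective sample size used in [1] and here. Albert et al. [3] study the stretch and differential evolution moves by simulation and diffusion approximation. They find a cost of order $d$ that stops improving at about $10d$ points. Our results show that this saturation is specific to those moves.

Our proposal is a preconditioned Crank–Nicolson (pCN) move [4] around a fitted Gaussian. Chen et al. [5] adapt such a move using the history of one chain. Nishihara et al. [6] fit the reference distribution of an elliptical slice sampler to other members of an ensemble. Andrieu et al. [7] prove explicit spectral gaps for random walk Metropolis and for pCN with a fixed reference. Sampling with a given surrogate or Gaussian reference is also studied in [8, 9]. These analyses do not account for learning the reference from the state of the chain.

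Our upper bound compares pCN with the proximal Gibbs sampler [10, 11]. The idea that a Lipschitz perturbation permits a dimension-free step using function values appears in Gopi et al. [12].

Query lower bounds are known for sampling [13] and for normalizing constants [14]. We use the classical fact that a Gaussian prior remains Gaussian under adaptive linear measurements [15]. Axelrod et al. [16] study sample amplification, the task of enlarging a sample without evaluating the density. Our lower bound for SA-MCMC resembles their obstruction for amplifiers that keep the original points. To our knowledge, matching bounds in terms of ensemble size have not been given before.

## 3 Local Sample Adaptive MCMC

The state is $S=(\theta_1,\dots,\theta_N)$, with $N\ge4$. A *fitting rule* maps $N-2$ points to a Gaussian $\mathcal N(\mu,\Sigma)$ that is almost surely nondegenerate. One iteration is given in Algorithm 1.

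---

**Algorithm 1** Local Sample Adaptive MCMC (one iteration)

**Require:** $V$, a fitting rule, the state $S$

1. Draw distinct indices $i,j$ uniformly at random.
2. Fit $\mathcal N(\mu,\Sigma)$ to the other $N-2$ points. Let $\ell(\theta)=V(\theta)-\frac12(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)$.
3. Draw independent $z_1,\dots,z_4\sim\mathcal N(0,\Sigma)$. Let $G=d^2\sum_{l=1}^3\big(\ell(\theta_j+z_l/d)-\ell(\theta_j)\big)^2$.
4. Draw $h$ uniformly from $(0,1/(1+G))$.
5. Let $\theta'=\mu+(1-h)(\theta_i-\mu)+\sqrt{h(2-h)}\,z_4$.
6. Replace $\theta_i$ by $\theta'$ with probability $\min\{1,e^{\ell(\theta_i)-\ell(\theta')}\}$.

---

Up to normalization, $e^\ell$ is the inverse importance weight that drives SA-MCMC, and $h=1$ would give an independent proposal from the fit. A poor fit makes such proposals exponentially unlikely to be accepted. Line 3 measures the error of the fit at a held-out point, and Line 4 shortens the move accordingly.

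**Cost** An *$N$-point sampler* for a class of potentials assigns to each $V$ a Markov kernel that is reversible for $\pi^{\otimes N}$. We require a number $M\ge1$ and a single randomized algorithm that, given the initial state, simulates $T$ iterations with at most $N+MT$ evaluations of $V$, for every $T$ and every $V$ in the class. SA-MCMC has $M=1$ and Algorithm 1 has $M=4$.

Let $\tau_f$ be the stationary integrated autocorrelation time of $F(S)=N^{-1}\sum_n f(\theta_n)$. As in [1, 2], an iteration yields $N/\tau_f$ effective samples. We credit at most $N$ per iteration and define

$$\operatorname{cost}(f)=M\max\{\tau_f,1\}/N .$$

**Targets** Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\mathcal L$ be a linear space of symmetric $d\times d$ matrices containing the diagonal matrices, and let $D=\dim\mathcal L$. Put $\mathcal L_0=\{A\in\mathcal L:\|A-I\|\le\frac12\}$. The class $\mathcal C(\mathcal L,s)$ consists of the $C^2$ potentials satisfying

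(A1) $\|\nabla^2V(\theta)-I\|\le\frac12$ for all $\theta$, and

(A2) $\mathbb E_\pi|\nabla V(\theta)-A(\theta-\mu)|^2\le s$ for some $A\in\mathcal L_0$ and $\mu\in\mathbb R^d$.

Condition (A2) bounds the Fisher information relative to a Gaussian in the family. For $s=d$ it follows from (A1). We score a sampler on all first and second moments:

$$\operatorname{Cost}^*(\mathcal L,s,N)=\inf_{N\text{-point samplers}}\ \sup_{V\in\mathcal C(\mathcal L,s)}\ \sup_{\deg f\in\{1,2\}}\operatorname{cost}(f).$$

Let $w^2=\mathbb E\|Z\|^2$, where $Z$ is a standard Gaussian element of $(\mathcal L,\|\cdot\|_F)$. Jensen's inequality shows that $w$ increases with $\mathcal L$, so always $w^2=O(d)$.

We use two fitting rules. Both take $\mu$ to be the sample mean. With $\widehat\Sigma$ the unbiased sample covariance, the *moment fit* takes $\Sigma=\widehat\Sigma$. The *constrained fit* takes $\Sigma^{-1}$ to minimize $\operatorname{tr}(A\widehat\Sigma)-\log\det A$ over $A\in\mathcal L_0$.

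**Theory** We first record validity, and then state the main result. All proofs for this section are in Appendices 1–5.

**Proposition 1.** *Algorithm 1 is reversible with respect to $\pi^{\otimes N}$ for every fitting rule.*

**Theorem 1.** *For each integer $r\ge1$ there are $c,C,d_0>0$ such that, for all $d\ge d_0$, all $\mathcal L$, $1\le s\le d$ and $4\le N\le d^r$,*

$$c\left(s+\frac{D}{\max\{N,w^2\}}\right)\le\operatorname{Cost}^*(\mathcal L,s,N)\le C\left(s+\min\Big\{d,\frac DN\Big\}\right).$$

*Algorithm 1 with the constrained fit attains the upper bound without knowing $s$. If $\mathcal L$ contains all symmetric matrices, then*

$$\operatorname{Cost}^*(\mathcal L,s,N)\asymp s+\min\{d,\ d^2/N\},$$

*and this remains true when the only function scored is the first coordinate.*

*Remark 1.* For $N\le D/4$, the second term of the lower bound holds on exactly Gaussian targets. Its proof also applies to algorithms that are not Markov chains. If $w^2\le N\le D/4$, then $D/4$ evaluations cannot improve the worst-case error of $N$ exact draws by more than a constant factor, when estimating the $D$ quadratic statistics of the family.

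The upper bound comes from a more general statement, which converts the risk of any fitting rule into a sampling guarantee.

**Theorem 2.** *Suppose $\nabla^2V$ is continuous and bounded between two positive multiples of $I$. Fit $(\mu,\Sigma)$ to $N-2$ independent draws from $\pi$ by any rule. Let $\kappa\ge1$ be the least number with $\kappa^{-1}I\preceq\Sigma^{1/2}\nabla^2V\,\Sigma^{1/2}\preceq\kappa I$ everywhere, and let $J=\int|\Sigma^{1/2}\nabla\ell|^2d\pi$. For every polynomial $f$ of degree one or two, Algorithm 1 satisfies*

$$\operatorname{cost}(f)\le C\,\mathbb E\big[\kappa^{11}(1+J)\big],$$

*where $C$ is an absolute constant.*

With the moment fit, Algorithm 1 is affine invariant and needs no knowledge of the scale of the target.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $d\ge C$, $N\ge Cd$ and $s\ge1$. If $V$ satisfies (A1) and (A2) after some invertible affine change of variables, then Algorithm 1 with the moment fit has $\operatorname{cost}(f)\le C(s+d^2/N)$ for all $f$ of degree one or two.*

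**Implementation** For the moment fit, Line 2 requires a bounded number of rank-one Cholesky updates. An iteration therefore takes $O(d^2)$ arithmetic operations, compared with $O(Nd^2)$ for SA-MCMC.

## 4 Examples

**Full covariance** With $s=1$, Theorem 1 has three regimes. For $N\lesssim d$, no sampler improves on the random walk order $d$. Between $d$ and $d^2$, the optimal cost falls as $d^2/N$. A bounded cost is possible exactly when $N\gtrsim d^2$. SA-MCMC misses almost all of the middle regime, as we prove in Appendix 6.

**Proposition 2.** *Let $\pi=\mathcal N(0,I)$, with $d$ large and $N\ge4d$. At stationarity, SA-MCMC with the full-covariance Gaussian proposal accepts with probability at most $CNe^{-cd^2/N}$. Its cost for a coordinate is at least $cN^{-3/2}e^{cd^2/N}$. The constants are absolute.*

For example, at $N=d^{3/2}$ Algorithm 1 costs $O(\sqrt d)$ and SA-MCMC costs $e^{\Omega(\sqrt d)}$.

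**Diagonal and graphical families** For a graph $\mathcal G$ on the $d$ coordinates, let $\mathcal L(\mathcal G)$ consist of the symmetric matrices supported on its edges and the diagonal. Let $e_N$ be the largest number of edges in a subgraph of maximum degree at most $N$.

**Corollary 2.** *In the range of Theorem 1, for every graph and every $N\ge\log d$,*

$$\operatorname{Cost}^*(\mathcal L(\mathcal G),s,N)\asymp s+(d+e_N)/N .$$

*In particular, the optimal cost for the diagonal family is of order $s+d/N$.*

*Proof.* Let $\mathcal G'$ attain $e_N$. The space $\mathcal L(\mathcal G')$ has dimension $d+e_N$. For a graph of maximum degree at most $N$, the bound of Bandeira and van Handel [17] and Gaussian concentration give $w^2\le C(N+\log d)$. Theorem 1 applied to this subfamily gives the lower bound.

Let $R$ be the set of vertices of degree $N$ in $\mathcal G'$, so $|R|\le2e_N/N$. By maximality, every edge of $\mathcal G$ avoiding $R$ lies in $\mathcal G'$. In (A2) we may take $\mu$ to be the mean of $\pi$, because $\mathbb E_\pi\nabla V=0$. Delete the off-diagonal entries of $A$ in the rows and columns indexed by $R$. The result $A'$ lies in $\mathcal L(\mathcal G')_0$, and $\|A-A'\|_F^2\le|R|/2$. Since $\operatorname{Cov}(\pi)\preceq2I$, we get $V\in\mathcal C(\mathcal L(\mathcal G'),2s+2|R|)$. Now apply the upper bound, which Appendix 3 proves for every $s\ge1$. $\square$

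## 5 Discussion

In the setting of Theorem 1, about $D/s$ points realize the full benefit of a fitted family, and further points cannot improve the order of the worst-case cost. The two variants tested by Zhu therefore call for very different ensembles: order $d$ points for a bounded cost with a diagonal fit, and order $d^2$ with a full fit.

Our results concern stationary efficiency at a bounded condition number. They do not bound burn-in, and we have not optimized the constants or the power of $\kappa$. An algorithm that stores its whole history is subject to Remark 1, but may overcome the $D/N$ term in longer runs. Whether the same law holds for nonlinear families, such as mixtures, remains open.

## Appendix 1: Standard inequalities

Write $\gamma$ for the standard Gaussian law. Constants $c,C$ may change from line to line. Let $X,X'$ be independent with law $\nu\propto e^{-U}$, where $\eta I\preceq\nabla^2U\preceq\Lambda I$. We use the following facts, for $g$ locally Lipschitz with gradient of polynomial growth.

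**(F1)** $|\mathbb E\nabla g|^2/\Lambda\le\operatorname{Var}g\le\mathbb E|\nabla g|^2/\eta$. These are the Cramér–Rao and Poincaré inequalities. In particular, $\Lambda^{-1}I\preceq\operatorname{Cov}X\preceq\eta^{-1}I$.

**(F2)** If $g$ is $L$-Lipschitz, then $\mathbb P(g-\mathbb Eg>t)\le e^{-\eta t^2/(2L^2)}$ [18].

**(F3)** $\mathrm{KL}(\nu\|\gamma)\le\frac12\mathbb E|\nabla U(X)-X|^2$. This is the Gaussian log-Sobolev inequality [18].

**(F4)** For convex $\Phi\ge0$ and an independent $Z\sim\mathcal N(0,1)$,
$$\mathbb E\,\Phi\big(g(X)-g(X')\big)\le\mathbb E\,\Phi\big(2\eta^{-1/2}|\nabla g(X)|Z\big).$$
For $\nu=\gamma$ this follows from the Maurey–Pisier inequality [19]. The general case follows because $\nu$ is the image of $\gamma$ under an $\eta^{-1/2}$-Lipschitz map [20].

For a reversible kernel $P$, the autocorrelation time is $\tau_f=\int\frac{1+x}{1-x}\,\varsigma(dx)\in[0,\infty]$, where $\varsigma$ is the normalized spectral measure of $F-\mathbb EF$. Let $\mathcal E_P(g)=\langle g,(I-P)g\rangle$. Since $\operatorname{Var}F=\operatorname{Var}_\pi f/N$, the spectral theorem gives

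$$\frac{(\tau_f+1)\operatorname{Var}_\pi f}{2N}=\sup_{g\in L^2(\pi^{\otimes N})}\frac{\operatorname{Cov}(F,g)^2}{\mathcal E_P(g)}.\tag{1}$$

The average of $F$ over $T$ consecutive stationary states has variance at most $(\tau_f+1)\operatorname{Var}F/T$. Indeed, $1+2\sum_{k=1}^{T-1}(1-k/T)x^k$ is at most $(1+x)/(1-x)$ for $x\ge0$, and at most $1$ for $x<0$.

Take $T=\lfloor m/M\rfloor+1$, for an integer $m\ge1$. One run then uses $N$ exact draws and at most $N+m$ evaluations, and gives for every $f$ an estimate $\hat f$ with

$$\mathbb E(\hat f-\mathbb E_\pi f)^2\le\frac{2\operatorname{cost}(f)\operatorname{Var}_\pi f}{m}.\tag{2}$$

## Appendix 2: Proof of reversibility and of the variance bound

Fix the fit, and use coordinates in which it is $\gamma$. The target is $\pi\propto e^{-W}$, where $W(x)=|x|^2/2+\ell(x)$. In the setting of Theorem 2,
$$\kappa^{-1}I\preceq\nabla^2W\preceq\kappa I,\qquad\|\nabla^2\ell\|\le\kappa,\qquad J=\mathbb E_\pi|\nabla\ell|^2 .$$

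For fixed $h$, put $\rho=\sqrt{1-h}$. Draw $X\sim\pi$ and $Y\mid X\sim\mathcal N(\rho X,hI)$. The law of $X$ given $Y=y$ is
$$\pi_y\propto e^{-\ell}\gamma_y,\qquad\gamma_y=\mathcal N(\rho y,hI).$$
Let $X'$ be a conditionally independent draw from $\pi_Y$, and put
$$\lambda_y=d\gamma_y/d\pi_y=e^\ell\Big/\!\int e^\ell d\pi_y .$$

*Proof of Proposition 1.* Line 5 is equivalent to drawing $Y$ given the current point and then proposing from $\gamma_Y$. Given $Y=y$, the stationary flow of accepted moves is
$$\min\{\lambda_y(x),\lambda_y(x')\}\,\pi_y(dx)\pi_y(dx'),$$
which is symmetric. The fit and $h$ do not depend on $\theta_i$. The ensemble kernel is therefore a mixture of reversible single-point updates. $\square$

The single-point kernel has Dirichlet form
$$\mathcal E_h(g)=\tfrac12\mathbb E\big[(g(X)-g(X'))^2\min\{\lambda_Y(X),\lambda_Y(X')\}\big].$$

**Lemma 1.** *Let $h\le h_*:=1/(128(J+\kappa^3))$. For $f$ of degree at most two and $g\in L^2(\pi)$,*
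$$\operatorname{Cov}_\pi(f,g)^2\le C\kappa^5h^{-1}\operatorname{Var}_\pi(f)\,\mathcal E_h(g).$$

*Proof.* Norms $\|\cdot\|_p$ are taken under $\pi$. The potential of $\pi_y$ has Hessian at least $\eta I$, where $\eta=\kappa^{-1}+\rho^2/h$. Note that $1/(2h)\le\eta\le1/h$.

*Step 1: the exact Gibbs kernel.* Let $Ku(x)=\mathbb E[u(X')\mid X=x]$. The gradient of $y\mapsto\int u\,d\pi_y$ is $(\rho/h)\operatorname{Cov}_{\pi_y}(u,x)$. By (F1), its norm is at most $\frac{\rho}{h\eta}(\int|\nabla u|^2d\pi_y)^{1/2}$. Averaging over $Y\sim\mathcal N(\rho x,hI)$ contributes another factor $\rho$. By Jensen's inequality,
$$\|\nabla Ku\|_4\le\frac{\rho^2}{h\eta}\|\nabla u\|_4=\Big(1-\frac1{\kappa\eta}\Big)\|\nabla u\|_4\le\Big(1-\frac h\kappa\Big)\|\nabla u\|_4 .$$
The pointwise bound also shows that $K$ preserves $C^1$ functions whose gradients grow at most linearly, so we may iterate.

Let $u=\sum_{k=0}^{T-1}K^kf$. Then $\|\nabla u\|_4\le(\kappa/h)\|\nabla f\|_4$, and
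$$\operatorname{Cov}_\pi(f-K^Tf,g)=\tfrac12\mathbb E[(u(X)-u(X'))(g(X)-g(X'))].$$
Apply Cauchy–Schwarz, the inequality $1/\min\{a,b\}\le1/a+1/b$, and the symmetry of $(X,X')$. A second application of Cauchy–Schwarz gives

$$\operatorname{Cov}_\pi(f-K^Tf,g)^2\le\mathcal E_h(g)\,\big(\mathbb E(u(X)-u(X'))^4\big)^{1/2}\big(\mathbb E\lambda_Y(X)^{-2}\big)^{1/2}.\tag{3}$$

By (F4) applied to $\pi_Y$, the middle factor is at most $Ch\|\nabla u\|_4^2\le C\kappa^2h^{-1}\|\nabla f\|_4^2$.

*Step 2: the weights.* Jensen's inequality and (F4) give
$$\mathbb E\lambda_Y(X)^{-2}\le\mathbb Ee^{2(\ell(X')-\ell(X))}\le\mathbb E_\pi e^{16h|\nabla\ell|^2}.$$
Put $\xi=|\nabla\ell|-\mathbb E_\pi|\nabla\ell|$. Then $|\nabla\ell|^2\le2J+2\xi^2$, and (F2) gives $\mathbb P(|\xi|>t)\le2e^{-t^2/(2\kappa^3)}$. As $h\le h_*$, the last expectation is at most $e^{1/4}\mathbb Ee^{\xi^2/(4\kappa^3)}\le3e^{1/4}$.

By (F1), $\operatorname{Var}_\pi K^Tf\to0$. Letting $T\to\infty$ in (3) yields
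$$\operatorname{Cov}_\pi(f,g)^2\le C\kappa^2h^{-1}\|\nabla f\|_4^2\,\mathcal E_h(g).$$

*Step 3: normalization.* The Hessian $Q$ of $f$ is constant, and (F1) gives $\|Q\|_F^2\le\kappa\|\nabla f\|_2^2$. The function $|\nabla f|$ is $\|Q\|$-Lipschitz, so (F2) gives $\|\nabla f\|_4\le C\kappa\|\nabla f\|_2$.

Let $Lf=\Delta f-\nabla W\cdot\nabla f$. Integration by parts gives
$$\|\nabla f\|_2^2=-\operatorname{Cov}_\pi(f,Lf),\qquad\|Lf\|_2^2=\|Q\|_F^2+\mathbb E_\pi[\nabla f^\top\nabla^2W\,\nabla f]\le2\kappa\|\nabla f\|_2^2 .$$
Hence $\|\nabla f\|_2^2\le2\kappa\operatorname{Var}_\pi f$, and $\|\nabla f\|_4^2\le C\kappa^3\operatorname{Var}_\pi f$. $\square$

**Lemma 2.** *Let $h_0=1/(1+G)$ and $R=J+\kappa^3$. At stationarity and conditionally on the fit, $\mathbb Eh_0^{-1}\le CR$ and $\mathbb Eh_0\le C\kappa^3/R$.*

*Proof.* The point $\theta_j$ has law $\pi$ and is independent of the fit. Put $v=|\nabla\ell(\theta_j)|$. Taylor's theorem gives $G=\sum_{l=1}^3(v\xi_l+e_l)^2$. Here the $\xi_l$ are independent standard normals, independent of $\theta_j$, and $|e_l|\le\kappa|z_l|^2/(2d)$. Thus $\mathbb EG\le6J+C\kappa^2$, which is the first claim.

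Let $Z=\sum_l\xi_l^2$. We have $v^2Z\le2G+2|e|^2$ and $J\le2v^2+2(v-\sqrt J)^2$. Consequently
$$R\min\{1,Z\}\le(1+G)\,\Xi,\qquad\Xi=4\kappa^3+2(v-\sqrt J)^2+4|e|^2 .$$
By (F1), $|\mathbb Ev-\sqrt J|\le\kappa^{3/2}$. Together with (F2), this gives $(\mathbb E\,\Xi^5)^{1/5}\le C\kappa^3$. Since $Z\sim\chi_3^2$, we have $\mathbb EZ^{-5/4}<\infty$. Hölder's inequality proves the second claim. $\square$

*Proof of Theorem 2.* Condition on $i$, $j$, all points other than $\theta_i$, and $z_1,z_2,z_3$. The update of $\theta_i$ has Dirichlet form $\bar{\mathcal E}=h_0^{-1}\int_0^{h_0}\mathcal E_h\,dh$. Multiply the inequality of Lemma 1 by $h$ and integrate over $0<h<\min\{h_0,h_*\}$. This gives
$$\operatorname{Cov}_\pi(f,g)^2\le B\operatorname{Var}_\pi(f)\,\bar{\mathcal E}(g),\qquad B=C\kappa^5\big(h_0^{-1}+h_0h_*^{-2}\big).$$
By Lemma 2, $\mathbb E[B\mid\text{fit}]\le C\kappa^8R\le C\kappa^{11}(1+J)$.

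Now let $g\in L^2(\pi^{\otimes N})$, and write $g_i$ for $g$ as a function of $\theta_i$ with the other points fixed. Taking expectations over all the conditioning variables, including the uniform index $i$, we have
$$\operatorname{Cov}(F,g)=\mathbb E\operatorname{Cov}_\pi(f,g_i),\qquad\mathcal E_P(g)=\mathbb E\,\bar{\mathcal E}(g_i).$$
Cauchy–Schwarz gives $\operatorname{Cov}(F,g)^2\le\mathbb E[B]\operatorname{Var}_\pi(f)\,\mathcal E_P(g)$. By (1),
$$\operatorname{cost}(f)\le4(\tau_f+1)/N\le8\,\mathbb EB.\qquad\square$$

## Appendix 3: Proof of the upper bounds

Let $n=\lfloor(N-2)/2\rfloor$. Choose $n$ disjoint pairs of fitting points, and let $Y_1,\dots,Y_n$ be their differences divided by $\sqrt2$. The matrix $\widehat\Sigma$ is the average of $\widetilde\Sigma=n^{-1}\sum_lY_lY_l^\top$ over all such choices. The expectation of a convex function of $\widehat\Sigma$ is therefore at most that for $\widetilde\Sigma$. Write $\hat\mu$ for the sample mean.

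*Proof of the upper bound in Theorem 1.* The argument holds for every $s\ge1$ and $N\ge4$. Take $A$ from (A2), with $\mu$ the mean of $\pi$, and let $\Sigma_\pi=\operatorname{Cov}(\pi)\preceq2I$. The residual $\varrho=\nabla V-A(\theta-\mu)$ satisfies
$$\mathbb E_\pi[\varrho\,(\theta-\mu)^\top]=I-A\Sigma_\pi .$$
Cauchy–Schwarz in each row gives $\|I-A\Sigma_\pi\|_F^2\le2s$. Hence $\|A^{-1}-\Sigma_\pi\|_F^2\le8s$.

Let $\hat A$ be the fitted precision matrix, and let $\Pi_{\mathcal L}$ denote orthogonal projection onto $\mathcal L$. The objective is $\frac49$-strongly convex on $\mathcal L_0$, so first-order optimality gives
$$\|\hat A-A\|_F\le\tfrac94\|\Pi_{\mathcal L}(\widehat\Sigma-A^{-1})\|_F .$$
For symmetric $E$ with $\|E\|_F=1$, (F1) applied to $\pi\otimes\pi$ gives $\operatorname{Var}(Y_1^\top EY_1)\le16$. Summing over an orthonormal basis of $\mathcal L$ yields $\mathbb E\|\Pi_{\mathcal L}(\widehat\Sigma-\Sigma_\pi)\|_F^2\le16D/n$.

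We also have $\|\hat A-A\|_F^2\le d$, $\mathbb E|\hat\mu-\mu|^2\le4d/N$ and $D\ge d$. Therefore
$$\mathbb EJ\le C\big(s+\mathbb E\|\hat A-A\|_F^2+\mathbb E|\hat\mu-\mu|^2\big)\le C\big(s+\min\{d,D/N\}\big).$$
Since $\kappa\le3$, Theorem 2 completes the proof. $\square$

*Proof of Corollary 1.* By affine invariance, we may assume that $\pi$ has mean zero and covariance $I$. Then $\frac13I\preceq\nabla^2V\preceq3I$. The best affine approximation to $\nabla V$ in $L^2(\pi)$ is $\theta$, so $\mathbb E_\pi|\nabla V-\theta|^2\le2s$.

With $\bar\kappa=3\max\{\|\widehat\Sigma\|,\|\widehat\Sigma^{-1}\|\}$, we have
$$\kappa\le\bar\kappa,\qquad J\le C\bar\kappa^3\big(s+d\|\widehat\Sigma-I\|^2+|\hat\mu|^2\big).$$
The $Y_l$ are isotropic and sub-Gaussian with an absolute constant. By log-concavity, their one-dimensional marginals have densities at most $1$. For such vectors and $n\ge Cd$, [21, Theorem 4.6.1] and [22, Theorem 4] give, respectively,
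$$\big(\mathbb E\|\widetilde\Sigma-I\|^p\big)^{1/p}\le C_p\sqrt{d/n},\qquad\mathbb P\big(\lambda_{\min}(\widetilde\Sigma)\le t\big)\le(Ct)^{n/C}\quad(0<t<1).$$
Since $1/\lambda_{\min}$ is convex, $\mathbb E\bar\kappa^{28}\le C$ for large $d$. Also $\mathbb E|\hat\mu|^4\le C(d/N)^2$. Cauchy–Schwarz now gives $\mathbb E[\kappa^{11}(1+J)]\le C(s+d^2/N)$. $\square$

## Appendix 4: Proof of the lower bound for Gaussian targets

The following lemma limits what exact draws and exact evaluations can reveal together.

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^p$ have probability at least $1/2$ under $\mathcal N(0,\alpha^2I)$, and let $a$ have this law conditioned on $\mathcal K$. Suppose laws $\pi_a$ and a map $\Gamma:\mathcal K\to\mathbb R^p$ satisfy*
$$\mathrm{KL}(\pi_a\|\gamma)\le\sigma,\qquad\langle\Gamma(a)-\Gamma(a'),a-a'\rangle\ge c_0|a-a'|^2\qquad(a,a'\in\mathcal K).$$
*An algorithm receives an independent random seed and $N$ independent draws from $\pi_a$. It adaptively chooses at most $p/2$ vectors and learns their inner products with $a$. Let $U$ be the orthogonal complement of these vectors. Let $\xi\in\mathbb R^p$ be any function of the transcript, which consists of the seed, draws and answers. If $p\ge16(2+N\sigma)$, then*
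$$\mathbb P\big(|\Pi_U(\Gamma(a)-\xi)|\ge c_0\alpha\sqrt p/6\big)\ge1/4 .$$

*Proof.* Draw $a'$ from the posterior given the transcript, conditionally independently of $a$. Let $E=\{|a-a'|^2\le\alpha^2p/8\}$.

Define a second law $\mathbb P_0$ as follows. The parameter $a$ is an unconditioned Gaussian, and the draws have law $\gamma$ independently of $a$. The algorithm and the kernel producing $a'$ are unchanged, and are extended arbitrarily where undefined. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\log2+N\sigma .$$

Under $\mathbb P_0$, given the transcript and $a'$, the vector $\Pi_Ua$ has law $\mathcal N(0,\alpha^2\Pi_U)$. This follows by orthogonalizing the measurement vectors and conditioning on one answer at a time. Put $u=\dim U\ge p/2$. Anderson's inequality and the Chernoff bound show that the conditional probability of $E$ is at most
$$\mathbb P(\chi_u^2\le u/4)\le(e^{3/4}/4)^{u/2}\le e^{-p/8}.$$
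Data processing for the indicator of $E$ gives
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{p/8}\le\frac12 .$$

Under $\mathbb P$, the parameters $a$ and $a'$ give the same answers, so $a-a'\in U$. Outside $E$, it follows that
$$|\Pi_U(\Gamma(a)-\Gamma(a'))|\ge c_0|a-a'|\ge c_0\alpha\sqrt p/3 .$$
At least one of $\Pi_U(\Gamma(a)-\xi)$ and $\Pi_U(\Gamma(a')-\xi)$ then has norm at least $c_0\alpha\sqrt p/6$. These two vectors have the same law. $\square$

*Proof of the term $D/\max\{N,w^2\}$.* Assume $N\le D/4$. Otherwise this term is at most $4s$, and Appendix 5 covers it. Set
$$\alpha^2=\frac1{128\max\{N,w^2\}},\qquad\mathcal K=\{a\in\mathcal L:\|a\|\le\tfrac12,\ \|a\|_F^2\le4\alpha^2D\}.$$
By Markov's inequality, $\mathcal K$ has Gaussian probability at least $1/2$.

Let $V_a(\theta)=\frac12\theta^\top(I-a)\theta$, which belongs to $\mathcal C(\mathcal L,s)$. An evaluation of $V_a$ is one measurement of $a$, with vector $\Pi_{\mathcal L}(\theta\theta^\top)$. By (F3),
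$$\mathrm{KL}(\pi_a\|\gamma)\le\|a\|_F^2\le D/(32N).$$
Lemma 3 therefore applies with $p=D\ge64$, $\Gamma(a)=\Pi_{\mathcal L}(I-a)^{-1}$ and $c_0=4/9$. Every estimate $\xi$ based on $N$ draws and at most $D/2$ evaluations satisfies
$$\mathbb E\|\xi-\Gamma(a)\|_F^2\ge c\alpha^2D .$$
The draws alone achieve error $O(D/N)$, so this proves Remark 1.

Let $E_1,\dots,E_D$ be an orthonormal basis of $\mathcal L$. The coordinates of $\Gamma(a)$ are the means of $f_l=\theta^\top E_l\theta$, and $\operatorname{Var}_{\pi_a}f_l\le8$. Apply (2) with $m=\lfloor D/4\rfloor$ and sum over $l$:
$$c\alpha^2D\le\frac{16D}{m}\,\sup_{a\in\mathcal K}\max_l\operatorname{cost}(f_l).$$
The worst-case cost is thus at least $cD/\max\{N,w^2\}$. $\square$

## Appendix 5: Proof of the lower bound for a posterior mean

We now hide a high-dimensional estimation problem in the mean of one coordinate. Constants in this appendix may depend on $k$.

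**Lemma 4.** *Fix $k\ge2$. Let $d$ be large, $n=\lfloor(d-1)/k\rfloor$ and $p=n^k$. Suppose $1\le\sigma\le d$ and $p\ge16(2+N\sigma)$. There is a set of potentials on which every $N$-point sampler has worst-case cost at least $c\sigma$ for the first coordinate. This set is contained in $\mathcal C(\mathcal L,\sigma)$ for every $\mathcal L$. If $k=2$, it is also contained in $\mathcal C(\mathcal L,1)$ for the space $\mathcal L$ of all symmetric matrices.*

This completes Theorem 1. The choice $k=r+2$, $\sigma=s$ gives the term $s$. For the full family, the choice $k=2$, $\sigma=\min\{d,n^2/(48N)\}$ gives the term $\min\{d,d^2/N\}$ for the first coordinate. If this $\sigma$ is below $1$, that term is already dominated by $s$.

*Proof of Lemma 4.* Write $\theta=(t,x)$, where $x\in\mathbb R^{d-1}$ contains disjoint blocks $x_1,\dots,x_k\in\mathbb R^n$. Put $\delta=1/(50k)$.

*Step 1: a family with many parameters.* Fix a smooth odd function $\chi_0$ that is the identity on $[0,1]$ and constant on $[2,\infty)$, with $0\le\chi_0'\le1$ and $|\chi_0''|\le2$. Define
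$$\chi(t)=\sqrt d\,\chi_0(t/\sqrt d),\qquad\psi(u)=10\sqrt n\,\chi_0\Big(\frac{|u|}{10\sqrt n}\Big)\frac u{|u|}\quad(u\in\mathbb R^n).$$
Then $\psi(u)=u$ for $|u|\le10\sqrt n$. Moreover $|\psi|\le20\sqrt n$, $0\preceq\nabla\psi\preceq I$ and $\|\nabla^2\psi\|\le C/\sqrt n$.

Let $H(x)=\psi(x_1)\otimes\dots\otimes\psi(x_k)\in\mathbb R^p$ and $F_a=\langle a,H\rangle$. Write $\|a\|_{\rm inj}$ for the supremum of $\langle a,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors. For a small constant $c_1$, define the convex set
$$\mathcal K(\varepsilon)=\{a:\|a\|_{\rm inj}\le c_1\varepsilon n^{-(k-1)/2}\}.$$
By the product rule, every $a\in\mathcal K(\varepsilon)$ satisfies

$$|F_a|\le\varepsilon\sqrt d,\qquad|\nabla F_a|\le\varepsilon,\qquad\|\nabla^2F_a\|\le\varepsilon/\sqrt d.\tag{4}$$

A standard Gaussian tensor has expected injective norm at most $C\sqrt n$, by a union bound over a $1/(2k)$-net of each sphere. So, for small $c_2$, the law $\mathcal N(0,c_2\varepsilon^2I/p)$ gives $\mathcal K(\varepsilon)$ probability at least $0.99$.

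Put $\alpha^2=c_2\delta^2\sigma/p$ and $\beta^2=c_2\delta^2/p$. Draw $a$ from $\mathcal N(0,\alpha^2I)$ conditioned on $\mathcal K=\mathcal K(\delta\sqrt\sigma)$, and independently draw $b\sim\mathcal N(0,\beta^2I)$. Let
$$\pi_a\propto e^{F_a}\gamma,\qquad\Gamma(a)=\mathbb E_{\pi_a}H .$$
By (F3), $\mathrm{KL}(\pi_a\|\gamma)\le\sigma$.

*Step 2: monotonicity of $\Gamma$.* Under $\pi_a$, condition on everything except one block $u$. The conditional potential has Hessian between $I/2$ and $2I$, and $|\nabla F_a|\le\sqrt n$. Integration by parts gives $n=\mathbb E[u\cdot(u-\nabla_uF_a)]$, so $\mathbb E|u|^2\le3n$. By (F2),

$$\mathbb P(|u|>10\sqrt n)\le e^{-16n}.\tag{5}$$

Thus $\mathbb E\nabla\psi(u)\succeq I/2$, and (F1) gives $\operatorname{Var}(v\cdot\psi(u))\ge|v|^2/8$ for every fixed $v$.

For $e\in\mathbb R^p$, apply this to $F_e$ conditionally on everything except $x_1$:
$$\operatorname{Var}_{\pi_a}F_e\ge\frac18\sum_{i=1}^n\mathbb E_{\pi_a}\langle e_{i,\cdot},\psi(x_2)\otimes\dots\otimes\psi(x_k)\rangle^2 .$$
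Each second moment is at least the expected conditional variance in $x_2$. Repeating through all blocks gives $\operatorname{Var}_{\pi_a}F_e\ge8^{-k}|e|^2$. The derivative of $\Gamma$ is $\operatorname{Cov}_{\pi_a}(H)$ and $\mathcal K$ is convex. Hence Lemma 3 applies with $c_0=8^{-k}$.

*Step 3: the targets.* Let $\Psi(y)=\log\int e^{y\chi}d\gamma$ and $\nu_y=e^{y\chi-\Psi(y)}\gamma$. Define
$$V_{a,b}(t,x)=\tfrac12(t^2+|x|^2)-F_a(x)-\chi(t)F_b(x)+\Psi(F_b(x)).$$
Under this target, $x\sim\pi_a$ and $t\mid x\sim\nu_{F_b(x)}$.

Call $(a,b)$ *admissible* if $b\in\mathcal K(\delta)$ and $\mathbb E_{\pi_a}F_b^2\le0.1$. The last quantity has mean at most $\beta^2(400n)^k$ over $b$. For small $c_2$, the pair is therefore admissible with probability at least $0.98$. Our set consists of the potentials of admissible pairs.

For $|y|\le\delta\sqrt d$, the potential of $\nu_y$ has second derivative at least $1/2$. Hence $\Psi''(y)=\operatorname{Var}_{\nu_y}\chi\le2$. Also $|\chi|,|\Psi'|\le2\sqrt d$ and $|\chi''|\le2/\sqrt d$. The last two terms of $V_{a,b}$ have Hessian blocks
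$$-\chi''F_b,\qquad-\chi'\nabla F_b,\qquad(\Psi'(F_b)-\chi)\nabla^2F_b+\Psi''(F_b)\nabla F_b\nabla F_b^\top .$$
By (4), their norms are at most $2\delta$, $\delta$ and $5\delta$. Together with $\|\nabla^2F_a\|\le\delta$, this proves (A1).

The gradient of those two terms is $(-\chi'F_b,\ (\Psi'(F_b)-\chi)\nabla F_b)$. Its mean square is at most $0.1+2\delta^2<1/9$. So the $L^2$ norm of $\nabla V_{a,b}-\theta$ is at most $\delta\sqrt\sigma+1/3\le\sqrt\sigma$. This is (A2) with $A=I$ and $s=\sigma$.

If $k=2$, then $F_a(x)=x_1^\top a\,x_2$ whenever both blocks have norm at most $10\sqrt n$. This quadratic has Hessian norm at most $\delta$. By (4), (5) and Cauchy–Schwarz, its gradient differs from $\nabla F_a$ by $o(1)$ in $L^2(\pi_a)$. Absorbing it into $A$ gives (A2) with $s=1$ for the full family.

Finally, integration by parts shows that $\nu_y$ has mean $y\int\chi'd\nu_y$. This is at most $\delta\sqrt d$ in absolute value, so (F2) gives $\nu_y(|t|>\sqrt d)\le2e^{-d/5}$. For admissible pairs and large $d$, it follows that

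$$|\mathbb Et-\langle b,\Gamma(a)\rangle|\le e^{-d/6}.\tag{6}$$

*Step 4: estimation.* Let $\hat t$ be the estimate in (2), with $m=\lfloor p/4\rfloor$. We can simulate it from $N$ draws from $\pi_a$ and measurements that return the pair $(\langle a,v\rangle,\langle b,v\rangle)$. One measurement with $v=H(x)$ suffices to draw $t\mid x$, or to evaluate $V_{a,b}(t,x)$. The total number is at most $2N+m\le p/2$. For inadmissible pairs, use the same simulation, stopped at this budget and with an arbitrary output if it is undefined.

Apply Lemma 3 with $\xi=0$, regarding $b$ as part of the seed. With probability at least $1/4$,
$$|\Pi_U\Gamma(a)|\ge c_0\alpha\sqrt p/6 .$$
Now condition on $a$, the draws, the simulation's own randomness and all the answers. These determine $U$, $\hat t$ and $\Pi_{U^\perp}b$, while $\Pi_Ub$ has law $\mathcal N(0,\beta^2\Pi_U)$. Thus $\langle b,\Gamma(a)\rangle$ is conditionally Gaussian with standard deviation $\beta|\Pi_U\Gamma(a)|$.

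A Gaussian differs from any fixed number by at least half its standard deviation with probability at least $0.6$. With probability at least $0.15$, therefore,
$$|\hat t-\langle b,\Gamma(a)\rangle|\ge c_0\alpha\beta\sqrt p/12=c\sqrt{\sigma/p}.$$
Discarding inadmissible pairs leaves probability at least $0.13$. Since $p\le d^k$, the error in (6) is negligible. Some admissible target thus has mean squared error at least $c\sigma/p$. By (2), this error is at most $4\operatorname{cost}(t)/m$. Hence $\operatorname{cost}(t)\ge c\sigma$. $\square$

## Appendix 6: Proof of the lower bound for SA-MCMC

*Proof of Proposition 2.* SA-MCMC draws a new point from the Gaussian with the empirical mean and covariance of its state. As in [1, Appendix 6], the covariance is normalized by $N$. It then deletes point $l$ of the $N+1$ points with probability proportional to $\lambda_l$. Here $\lambda_l$ is the density at $\theta_l$ of the fit to the other points, divided by $\gamma(\theta_l)$.

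Take expectations under $\gamma^{\otimes(N+1)}$. By exchangeability, the stationary acceptance probability is
$$p_{\rm acc}=N\,\mathbb E\frac{\lambda_1\lambda_2}{\sum_l\lambda_l}\le N\,\mathbb E\min\{\lambda_1,\lambda_2\}.$$
Let $q$ be the fit to $\theta_2,\dots,\theta_{N+1}$. Let $B\subset\mathbb R^d$ be any set determined by $\theta_3,\dots,\theta_{N+1}$. Bound the minimum by $\lambda_1$ when $\theta_1\in B$, and by $\lambda_2$ otherwise. Integrating first over $\theta_1$ and $\theta_2$, respectively, gives

$$p_{\rm acc}\le N\,\mathbb E[q(B)+\gamma(B^c)].\tag{7}$$

Set
$$\Delta=\frac1N\sum_{l\ge3}\theta_l\theta_l^\top-I,\qquad v=\|\Delta\|_F^2,\qquad Q(x)=x^\top\Delta x-\operatorname{tr}\Delta,$$
and take $B=\{Q\le v/2\}$. Write $q=\mathcal N(\mu,\Sigma)$. With probability at least $1-Ce^{-cd}$,
$$\|\Delta\|\le C,\qquad|\theta_2|^2\le4d,\qquad|\mu|\le1,\qquad v\ge cd^2/N .$$
The first three are standard Gaussian bounds. For the last, take two disjoint blocks $X_1,X_2$ of $\lfloor d/2\rfloor$ columns of the matrix with rows $\theta_3,\dots,\theta_{N+1}$. With probability at least $1-e^{-cN}$, the least singular value of $X_1$ is at least $\sqrt N/2$. Given such an $X_1$, the quantity $\|X_1^\top X_2\|_F^2$ stochastically dominates $(N/4)\chi^2_{\lfloor d/2\rfloor^2}$. The matrix $X_1^\top X_2/N$ is a block of $\Delta$, so the bound follows.

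On this event, $\|\Sigma\|\le C$. The statistic $Q$ has mean zero under $\gamma$. Under $q$ it has mean $v+\theta_2^\top\Delta\theta_2/N$, which is at least $3v/4$ for large $d$.

Under either law, $Q$ minus its mean is the sum of a centered quadratic form and a linear form in a standard Gaussian vector. The quadratic form has squared Frobenius norm at most $Cv$ and operator norm at most $C$. The linear form has variance at most $Cv$. The Hanson–Wright inequality [21, Theorem 6.2.1] and the Gaussian tail bound give $q(B)+\gamma(B^c)\le Ce^{-cv}$. Since $d^2/N\le d$, (7) yields
$$p_{\rm acc}\le CNe^{-cd^2/N}.$$

For a coordinate $f$, the stationary law of $F$ is $\mathcal N(0,1/N)$. It changes only on acceptance, so Cauchy–Schwarz gives $\mathcal E_P(F)\le CN^{-1}p_{\rm acc}^{1/2}$. Taking $g=F$ in (1) gives $\tau_f+1\ge c\,p_{\rm acc}^{-1/2}$. Therefore
$$\operatorname{cost}(f)\ge\frac{\tau_f+1}{2N}\ge cN^{-3/2}e^{cd^2/N}.\qquad\square$$
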